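\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}
\title{Optimal Personalized Submodular Maximization with Independent Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Personalized Submodular Maximization}
\institute{}
\maketitle

\begin{abstract}
In personalized submodular maximization, one prepares $l$ candidate sets of at most $k$ items, and every user takes her favorite. The optimal ratio $1-1/e$ was known to be attainable for a constant number of users. We attain it for the exponentially large populations that arise when preferences for different items are independent and arbitrarily distributed. For every fixed $l$, we give a polynomial-time $(1-1/e-\epsilon)$-approximation. When $l$ is part of the input, we achieve the same ratio against the best $l$ candidates by returning at most $l^{1+\epsilon}$ candidates. The ratio is optimal even if polynomially many candidates may be returned. For additive utilities, both results hold with ratio $1-\epsilon$. With exactly $l$ candidates and arbitrary $l$, these ratios persist if every single item has small value. Without that assumption we obtain $0.387$ for submodular and $1/2-\epsilon$ for additive utilities. Previous work on independent preferences with many candidates gave a constant factor for additive $0/1$ values.
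\end{abstract}

\section{Introduction}
Submodular functions describe utilities with diminishing returns, and the classical task is to choose one set of $k$ items for one such function. A service with many users faces a different task. It can prepare $l$ candidate sets, far fewer than it has users, and each user takes the candidate she likes best. If a random user $R$ has utility function $f_R$, the problem is
\begin{eqnarray*}
&&\max_{S_1,\dots,S_l\subseteq\Omega}\ \E_R\big[\max\{f_R(S_1),\dots,f_R(S_l)\}\big]\\
&&\mbox{subject to } |S_1|\le k,\dots,|S_l|\le k.
\end{eqnarray*}
Yuan and Tang \cite{YT} proposed this problem. For a constant number $m$ of users, they obtain the ratio $1-1/e$ by trying every assignment of users to candidates. As $m$ grows, their guarantee for two candidates falls to $(1-1/e)/2$. Can a large population be served, with many candidates, at no loss in the ratio?

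We show that it can when preferences are independent across items. Each item is in an independent random state, and a user's utility is a monotone submodular function of the states of the items she receives. Let $\alpha=1-1/e$ in general, and $\alpha=1$ for additive utilities. For every fixed $\epsilon>0$, we obtain the following in randomized polynomial time.
\begin{itemize}
\item For every fixed $l$, an $(\alpha-\epsilon)$-approximation (Theorem~\ref{thm:const}).
\item For arbitrary $l$, at most $l^{1+\epsilon}$ candidates whose value is at least $\alpha-\epsilon$ times that of the best $l$ candidates (Theorem~\ref{thm:large}). Thus the number of bits that name a candidate grows by a factor of only $1+\epsilon$.
\item For arbitrary $l$ and exactly $l$ candidates, the ratio $\alpha/(1+\alpha)-\epsilon$. If no item is worth more than a $\kappa$ fraction of the optimum, we also get $\alpha(1-\kappa)-\epsilon$ (Theorem~\ref{thm:exact}).
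\end{itemize}
The constant $1-1/e$ is optimal. When each item has only one state, the best returned candidate solves ordinary submodular maximization. For that problem, a larger constant needs superpolynomially many value queries \cite{NW,Von} and is NP-hard for coverage functions \cite{Fei98}. Our running times depend very badly on $\epsilon$. The results concern the attainable ratio and are not meant as practical algorithms.

The main difficulty is that the users who choose a given candidate do not have independent preferences. We prove a regularity lemma that splits the population into constantly many scenarios, in each of which a user can be imitated by independent draws. An outline of this splitting can be guessed, and the ways to complete it form a polytope on which continuous greedy applies. For large $l$, we also use that choosing a candidate conveys at most $\ln l$ units of information. This is a convex constraint, and a random code converts it back into candidates.

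\subsection{Related Work}
For additive utilities and explicitly listed users, the problem is the catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan \cite{KPR}; see also \cite{DGK}. Even with two catalogs, it has no approximation scheme under a hypothesis on random 3SAT \cite{Fei02}. Two-stage submodular maximization \cite{BKMS} has a similar motivation, but it prepares a small ground set rather than finished solutions.

The closest work is by Drygala et al.\ \cite{DLMSSV}, who call a family of candidates a \emph{portfolio}. For additive utilities with independent $0/1$ values, they give a constant-factor approximation by sampling candidates independently. Their result covers all matroid constraints. We treat only the cardinality constraint, but we allow submodular utilities and arbitrary distributions, and we reach the optimal ratio. The case $l=1$ of our model is nonadaptive stochastic submodular maximization \cite{AN}. The case $k=1$ asks for $l$ independent variables with the largest expected maximum, and it has an approximation scheme \cite{CHLLLL,SS}.

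We use several established techniques: continuous greedy \cite{CCPV}, the energy-increment argument for regularity lemmas \cite{Sze,FK}, Poisson approximation and the rescaling of rare large values \cite{LY,CHLLLL}, and random coding by rejection sampling \cite{HJMR}. Basic facts about relative entropy can be found in \cite{CT}.

\section{Problem Formulation}
The ground set $\Omega$ has $n$ items. Item $v$ has a finite set $U_v$ of \emph{states}, with given probabilities $p_u>0$ summing to one. The sets $U_v$ are disjoint and their union is $U$. When $u$ and $v$ occur in one formula, $v$ is the item of $u$. The \emph{mass} of $A\subseteq U$ is $p(A)=\sum_{u\in A}p_u$, and we use the same notation for other vectors.

A user $R\subseteq U$ consists of one independently drawn state $R_v$ of each item. We write $\mathbf p$ for her law and $R(S)=\{R_v:v\in S\}$. Her utility for $S$ is $f(R(S))$, where $f:2^U\to\mathbb R_{\ge0}$ is monotone and submodular, satisfies $f(\emptyset)=0$, and is given by a value oracle. Examples include sums of independent values, coverage by independent random sets, and any monotone submodular function of those offered items that the user happens to like. The problem is the following.

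\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{P.0}\quad Maximize $V(\mathcal S)=\E\big[\max_{S\in\mathcal S}f(R(S))\big]$\\
subject to $|\mathcal S|\le l$ and $|S|\le k$ for all $S\in\mathcal S$.
\end{minipage}}
\end{center}

Its optimum is $OPT$, which we assume is positive. Polynomial time means polynomial in the input length and in $l$. We fix a sufficiently small $\epsilon>0$ and put $\delta=\epsilon^4$. The notation $O(\delta)$ hides only absolute constants. Two measures are \emph{close} if their $\ell_1$ distance is $O(\delta)$.

Fix an order of $U$. For $T'\subseteq T$, submodularity gives
\begin{equation}\label{eq:order}
f(T')\ge\sum_{u\in T'}\big(f(T_{\le u})-f(T_{<u})\big),
\end{equation}
with equality when $T'=T$. So if every element of $T$ is kept with probability at least $1-\delta$, at least a $1-\delta$ fraction of the value is kept in expectation. In particular, we can \emph{trim} a set of size between $k$ and $(1+\delta)k$ to a uniformly random $k$-subset at this cost.

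Our first lemma reduces the problem to bounded functions. For a function $h$, the symbols $V_h$ and $OPT_h$ refer to \textbf{P.0} with $h$ in place of $f$.

\begin{lemma}\label{lem:norm}
(a) $V(\mathcal S)$ can be estimated within a factor $1\pm\epsilon$, with high probability, in polynomial time.

(b) Suppose we know $\theta\in[OPT/\epsilon^2,\,2OPT/\epsilon^2]$, and scale $f$ so that $\theta=\epsilon/2$. We can construct an instance $(p',f')$ on the same items in which every state has value at most $\theta$. It is additive if $f$ is, and it is the original instance if $f(u)\le\theta$ for all $u$. In this instance, $g=\min\{f',1/2\}$ and $h=\min\{f',1\}$ satisfy
\[
OPT_g\ge(1-2\epsilon)OPT,\qquad V(\mathcal S)\ge\min\{OPT,\ (1-\epsilon)V_h(\mathcal S)\}
\]
for every family $\mathcal S$, of any size.
\end{lemma}
\emph{Proof:} Let $G$ be the union of the sets in $\mathcal S$.

(a) Put $Z=\max_{S\in\mathcal S}f(R(S))$ and $W=\sum_{v\in G}f(R_v)$, so that $W/n\le Z\le W$. Draw a state $u$ of an item of $G$ with probability proportional to $p_uf(u)$, and draw $R$ conditioned on $u\in R$. Then $Z/W\in[1/n,1]$ has mean $V(\mathcal S)/\E W$, and $\E W$ is known.

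(b) Call $u$ \emph{huge} if $f(u)>\theta$. Let $a_v$ be the probability that $R_v$ is huge, and let $b_v=\sum p_uf(u)/\theta$, summed over the huge states of $v$. Then $a_v\le b_v\le\epsilon^2$. In the new instance, $v$ takes a new state with probability $b_v$, and this state adds $\theta$ to the value of any set. Otherwise $v$ takes a state conditioned on not being huge.

Let $V'$ be the value of $\mathcal S$ in the new instance, and let $V_0$ be its value when no state is huge. Subadditivity and monotonicity give $V,V'\le V_0+\theta b(G)$. Counting only outcomes with at most one huge or new state in $G$ gives
\[
V\ge(1-a(G))(V_0+\theta b(G)),\qquad V'\ge(1-b(G))(V_0+\theta b(G)).
\]
If $a(G)>\epsilon$, then $V\ge\theta(1-e^{-\epsilon})>OPT$. Otherwise $V\ge(1-\epsilon)V'\ge(1-\epsilon)V_h$. This proves the second inequality.

For an optimal $\mathcal S$, we therefore have $a(G)\le\epsilon$. It follows that $b(G)\le2\epsilon^2$ and $(1-\epsilon)OPT\le V'\le\theta$. Let $Z$ now be the value of the best candidate in the new instance. Deleting one item lowers $Z$ by at most $\theta$, and these decreases sum to at most $Z$. The Efron--Stein inequality \cite{BLM} gives $\mathrm{Var}\,Z\le\theta\,\E Z$. Hence $\E(Z-1/2)_+\le\E Z^2/2\le\theta\,\E Z$, which proves the first inequality. $\Box$

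\medskip
Since $OPT$ lies between $\max_v\E f(R_v)$ and $n$ times this number, we need to try only $O(\log n)$ values of $\theta$. From now on we work in the new instance and omit the primes, except that $OPT$ keeps its original meaning. Note that $OPT\ge\epsilon^3/4$, so an additive error $O(\delta)$ is $O(\epsilon)OPT$.

Our algorithms try polynomially many guesses, repeat each one, and return the best family according to Lemma~\ref{lem:norm}(a). It suffices to bound $\E V_h$ for one guess. Indeed, $V_h\in[0,1]$, so each repetition reaches $\E V_h-\delta$ with probability at least $\delta$.

Let $S_1^*,\dots,S_l^*$ be optimal for $g$, let $J=J(R)$ index the user's favorite, and let $T^*=R(S_J^*)$. Thus $\E g(T^*)=OPT_g$.

The next lemma is a form of continuous greedy. We extend $h$ to multisets by counting repetitions when $f$ is additive and ignoring them otherwise. In both cases $h$ is monotone and submodular in the copies.

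\begin{lemma}\label{lem:greedy}
Let $\mathcal K$ be an explicitly given polytope. For $\sigma$ in a set of constant size, let $w^\sigma:\mathcal K\to\mathbb R^U_{\ge0}$ be affine and polynomially bounded. Let $\pi_\sigma\ge0$ have sum at most one and be known up to total error $\delta$. In polynomial time, with high probability, we can find $\xi\in\mathcal K$ such that
\[
\sum_\sigma\pi_\sigma\E h(T_\sigma)\ge(\alpha-\epsilon)\sum_\sigma\pi_\sigma\E g(T'_\sigma)-O(\delta)
\]
whenever the following two conditions hold.
\begin{itemize}
\item The multiset $T_\sigma$ is formed by independent draws of at most one state each, and every $u$ has expected multiplicity at least $w_u^\sigma(\xi)$.
\item Some $\xi^*\in\mathcal K$ satisfies $w_u^\sigma(\xi^*)\ge(1-4\delta)\Pr[u\in T'_\sigma]$ for all $\sigma$ and $u$.
\end{itemize}
\end{lemma}
\emph{Proof:} The error in $\pi$ costs $O(\delta)$, so we ignore it. Let $\Pi(w)$ contain each $u$ independently with probability $1-e^{-w_u}$, and let $F(w)=\E h(\Pi(w))$. For a single draw $X$ with probabilities $w$ and any fixed $A$,
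\[
\E h(A\cup X)=h(A)+\sum_uw_u\big(h(A+u)-h(A)\big)\ge\E h(A\cup\Pi(w)).
\]
Replacing the draws one at a time gives $\E h(T_\sigma)\ge F(w^\sigma(\xi))$.

We have $\partial_uF(w)=\E[h(\Pi(w)\cup\{u\})-h(\Pi(w))]$, and the second partial derivatives of $F$ lie in $[-1,0]$. By submodularity, for every $w$,
\[
\langle\nabla F(w),w^\sigma(\xi^*)\rangle\ge\E g(T'_\sigma)-F(w)-4\delta.
\]
Start with vectors $\bar w^\sigma=0$ and make $M$ steps. In step $t$, find $\xi_t\in\mathcal K$ maximizing $\sum_\sigma\pi_\sigma\langle\nabla F(\bar w^\sigma),w^\sigma(\xi_t)\rangle$ up to error $\delta$, using sampled gradients. Then add $w^\sigma(\xi_t)/M$ to $\bar w^\sigma$. For polynomially large $M$, each step raises $\Phi=\sum_\sigma\pi_\sigma F(\bar w^\sigma)$ by at least $(\sum_\sigma\pi_\sigma\E g(T'_\sigma)-\Phi-O(\delta))/M$. The average $\xi$ of the $\xi_t$ therefore attains the factor $1-1/e$.

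For additive $f$, we instead maximize $\sum_\sigma\pi_\sigma\mu_\sigma$ by linear programming, where $\mu_\sigma=\min\{1/2,\sum_uf(u)w^\sigma_u(\xi)\}$. By Jensen's inequality, the optimum is at least $(1-4\delta)\sum_\sigma\pi_\sigma\E g(T'_\sigma)$. Discard draws of $T_\sigma$ independently so that their total value $X$ has mean $\mu_\sigma$. Then $\E(X-1)_+\le\mathrm{Var}(X)/2\le\theta\mu_\sigma/2$. Hence $\E h(T_\sigma)\ge(1-\epsilon)\mu_\sigma$. $\Box$

\section{Algorithm Design for Constant $l$}\label{sec:const}
We cannot enumerate the assignments of users to candidates. We enumerate the following objects instead. A \emph{skeleton} consists of:
\begin{itemize}
\item an integer $D\ge1/\delta$ and a set $H$ of \emph{pinned} items;
\item a list of \emph{marks} $i$ with \emph{rates} $m_i\ge0$, each mark being either \emph{shared} or \emph{private} to one pinned item;
\item a list $\Sigma$ of \emph{scenarios} $\sigma$, each with a weight, a \emph{message} $\tau^\sigma$, and a number $N_i^\sigma$ of \emph{slots} of each mark $i$.
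\end{itemize}
The shared rates sum to at most $D$, and every scenario has at most $D^2$ shared slots. The private rates of each pinned item sum to at most one, and the item has exactly one private slot in every scenario. A skeleton has \emph{size $C$} if $D$, $|H|$, and the numbers of marks, scenarios, slots and possible messages are at most $C$, and all rates and weights are multiples of $1/C$. For constant $C$, there are $n^{O(1)}$ such skeletons.

A \emph{filling} gives each mark a probability distribution $\nu_i$ on $U$, subject to the following linear constraints:
\begin{itemize}
\item if $i$ is private to $v$, then $\nu_i(U_v)=1$;
\item if $i$ is shared, then $\nu_i(U_v)=0$ for $v\in H$, and $\nu_i(U_v)\le D^{-5}$ for all $v$;
\item $y_u:=\sum_im_i\nu_i(u)\le p_u$ for all $u$.
\end{itemize}
Finally, the \emph{ideal count vector} $N^\circ$ has an independent Poisson entry of mean $m_i$ for each shared mark. Each pinned item independently chooses its private mark $i$ with probability $m_i$, and chooses none with the remaining probability.

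We now state the regularity lemma. In this section its message is $\tau=J$. The pieces are needed only in Section~\ref{sec:large}.

\begin{lemma}\label{lem:reg}
For every $t$ there is a constant $C=C(\delta,t)$ with the following property. Let $\tau$ be a function of $R$ with at most $t$ values. Let at most $t$ disjoint subsets of $U$, called pieces, have total mass at most $t$. Then there exist a skeleton of size $C$, disjoint sets $A_i\subseteq U$ of marked states, and disjoint events $\sigma\in\Sigma$ of probabilities $\pi_\sigma$, such that:
\begin{enumerate}
\item[(i)] The distributions $\nu_i^*(u)=\mathbf 1[u\in A_i]\,p_u/p(A_i)$ form a filling. The marked states have mass at most $C$ and include all states of pinned items. Each $A_i$ lies in one piece or meets no piece.
\item[(ii)] On the event $\sigma$, we have $\tau=\tau^\sigma$ and $|R\cap A_i|=N_i^\sigma$, and every state of $R$ in a piece is marked. Moreover, $\pi_\sigma\ge1/C$ and $\sum_\sigma\pi_\sigma\ge1-4\delta$. The weights equal the $\pi_\sigma$ up to total error $\delta$.
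\item[(iii)] The measure that gives $N^\sigma$ mass $\pi_\sigma$ for each $\sigma$ is close to the law of $N^\circ$. With probability at least $1-\delta$, every pinned item chooses a mark in $N^\circ$.
\item[(iv)] Put $\mu_\sigma(u)=N_i^\sigma\nu_i^*(u)$ for $u\in A_i$, and $\mu_\sigma(u)=p_u$ for unmarked $u$. Then
\[
B_\sigma=\{u:\Pr[u\in R\mid\sigma]>(1+2\delta)\mu_\sigma(u)\}
\]
satisfies $\E[\,|R\cap B_\sigma|\mid\sigma]\le\delta$.
\end{enumerate}
\end{lemma}
\emph{Proof:} We maintain disjoint sets $A_i$, initially the pieces, and their count vector $N=(|R\cap A_i|)_i$. Their \emph{energy} is $\sum_a\E\big[\Pr[\tau=a\mid N]^2\big]\in[0,1]$. It cannot decrease if we pass to sets whose counts determine the old counts. We repeat two steps.

\emph{Step 1: pinning.} Let $D$ be the least integer that is at least $1/\delta$, the number of sets, and their total mass. Let $H$ consist of the items whose marked states have mass more than $D^{-7}$, so that $|H|\le D^8$. For $v\in H$, split $U_v$ into private marks: its intersections with the old sets, and the remainder. What is left of the old sets forms the shared marks. Empty sets are dropped.

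Call a value of the new vector $N$ \emph{typical} if its shared counts sum to at most $D^2$ and vanish on all shared marks of mass less than $D^{-2}$. By Markov's inequality, $N$ is typical with probability at least $1-2\delta$. Define $\mu_N$ as in (iv). We claim that
\begin{equation}\label{eq:switch}
\Pr[u\in R\mid E]\le(1+\delta)\mu_N(u)
\end{equation}
whenever $E$ fixes a typical $N$ and, optionally, the state of one item $v'\ne v$.

Given $N$, a pinned item is independent of all other items and has law $\mu_N$. So assume $v\notin H$, and let $s_v\le D^{-7}$ be its marked mass. If $u$ is unmarked, condition on the states of all other items. The probability of $u$ is then either zero or $p_u/(1-s_v)$, as required.

If $u\in A_i$, consider the marked states of $R$ on unpinned items other than $v'$. At most $N_i$ of them lie in $A_i$, and we may assume that at least one does. Choose one of these uniformly, call it $X$, and condition on the set of all the other marked states. Then $\Pr[X=u]$ is proportional to $p_u/(1-s_v)$ on $A_i$, except that the states of at most $D^2+1$ items are excluded. Therefore
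\[
\Pr[X=u\mid E]\le\frac{p_u}{(1-D^{-7})\big(p(A_i)-(D^2+1)D^{-7}\big)}\le(1+\delta)\frac{p_u}{p(A_i)}.
\]
Multiplying by $N_i$ proves (\ref{eq:switch}).

\emph{Step 2: refining.} Consider the events $\sigma$ that fix a typical $N$ and a value of $\tau$. Call $\sigma$ \emph{irregular} if it violates (iv). If the irregular events have total probability at most $\delta$, stop.

Otherwise, for each irregular $\sigma$, choose $B'_\sigma\subseteq B_\sigma$ such that $X_\sigma=|R\cap B'_\sigma|$ has $\E[X_\sigma\mid\sigma]\in(\delta,1+\delta]$. Then $\mu_N(B'_\sigma)\le\E[X_\sigma\mid\sigma]/(1+2\delta)\le1$. By (\ref{eq:switch}),
\[
\E[X_\sigma\mid\sigma]-\E[X_\sigma\mid N]\ge\delta^2/2,\qquad
\E[X_\sigma^2\mid N]\le(1+\delta)+(1+\delta)^2\le3.
\]
Replace the marks by the atoms into which they and all the $B'_\sigma$ cut their union. Each $B'_\sigma$ adds mass at most one. So the new number of sets and their mass are bounded in terms of $D$ and $t$.

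The new count vector $N'$ determines $N$ and every $X_\sigma$. Given $N$, the covariance of $\Pr[\tau=\tau^\sigma\mid N']$ with $X_\sigma$ is thus at least $\Pr[\sigma\mid N]\delta^2/2$. By the Cauchy--Schwarz inequality, used twice, the energy increases by
\begin{align*}
\sum_a\E\,\mathrm{Var}\big(\Pr[\tau=a\mid N']\mid N\big)
&\ge\frac{\delta^4}{12}\sum_{\sigma\text{ irregular}}\Pr[N=N^\sigma]\Pr[\sigma\mid N=N^\sigma]^2\\
&\ge\frac{\delta^6}{12t}.
\end{align*}
Hence at most $12t/\delta^6$ refinements occur.

When the process stops, let $\Sigma$ consist of the events $\sigma$ that are not irregular and whose probability is at least $\delta$ divided by the number of events considered. Their total probability is at least $1-4\delta$. Unmark the shared sets of mass less than $D^{-2}$, which do not meet $R$ on these events. The remaining shared marks have $\nu_i^*(U_v)\le D^{-5}$. Take $C$ large enough, and obtain the rates and weights by rounding $p(A_i)$ and $\pi_\sigma$ down to multiples of $1/C$, with total error at most $\delta$. This gives (i), (ii) and (iv).

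For (iii), replace the marked state of each unpinned item, if it has one, by a Poisson number of independent marked states with the same mean. The total variation error is at most $\sum_vs_v^2\le D^{-6}$. The shared counts are now independent Poisson variables. Rounding the rates and restricting to $\Sigma$ cost $O(\delta)$ more. $\Box$

\medskip
Fix this skeleton. Every filling, not just $\nu^*$, gives a way to imitate a user. Define the \emph{base law} of item $v$ by
\[
\beta_u=(1+y(U_v))p_u-y_u\quad(v\notin H),\qquad\beta_u=p_u\quad(v\in H).
\]
This is a probability distribution on $U_v$, and it is affine in the filling. A \emph{synthetic user} is generated as follows. Choose $\sigma$ with probability $\pi_\sigma$. Independently, each item draws a base state from $\beta$, and each slot of mark $i$ draws a state from $\nu_i$. The state drawn by a slot overwrites the base state of its item. The experiment fails, with no output and value zero, if no scenario is chosen or if two slots hit the same item.

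\begin{lemma}\label{lem:synth}
(a) For every product law $\mathbf p$ and every filling for it, the law of the synthetic user is close to $\mathbf p$.

(b) Suppose some draws are flagged, and the draws together with their flags are independent given $\sigma$. Let $T$ be the multiset of flagged draws other than base draws of pinned items. Let $\tilde T$ be the part of $T$ that is not overwritten. Then $\E[h(\tilde T)\mid\sigma]\ge\E[h(T)\mid\sigma]-O(\delta)$.
\end{lemma}
\emph{Proof:} (a) By Lemma~\ref{lem:reg}(iii), we may draw the numbers of slots from $N^\circ$. Different items then receive independent draws. An unpinned item $v$ is hit a Poisson number of times, with mean $\bar y=y(U_v)\le D^{-4}$. It is hit at most once and ends in state $u$ with probability
\[
e^{-\bar y}(\beta_u+y_u)=e^{-\bar y}(1+\bar y)p_u\ge(1-\bar y^2)p_u.
\]
The errors $\bar y^2$ sum to at most $D^{-3}$. A pinned item ends in state $u$ with probability at least $y_u$. Here $y_u\le p_u$, and the differences $p_u-y_u$ sum to $O(\delta)$ over all pinned items, by (iii).

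(b) Given $\sigma$, two slots collide with probability at most $D^4D^{-5}\le\delta$. Each unpinned item is hit with probability at most $\delta$, independently of the base draws. Let $T_0$ and $\tilde T_0$ be the base draws in $T$ and $\tilde T$. If no slots collide, submodularity gives $h(T)-h(\tilde T)\le h(T_0)-h(\tilde T_0)$. The right side has mean at most $\delta$ by (\ref{eq:order}). $\Box$

\medskip
We can now state the optimization problem. Let $x_{v,I}$ be the probability of placing $v$ in exactly the candidates indexed by $I\subseteq[l]$. Regard $(u,I)$ as an \emph{extended state} of $v$, with probability $p_ux_{v,I}$. For a skeleton with messages in $[l]$, consider the following polytope and maps.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{P.1}\quad Each $x_{v,\cdot}$ is a probability distribution; $\sum_v\sum_{I\ni j}x_{v,I}\le k$ for all $j\in[l]$; and $\nu$ is a filling for the extended states. Put
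\[
w_u^\sigma=\sum_{I\ni\tau^\sigma}\Big(\mathbf 1[v\notin H]\,(p_ux_{v,I}-y_{u,I})+\sum_iN_i^\sigma\nu_i(u,I)\Big).
\]
\end{minipage}}
\end{center}

\begin{algorithm}[htb]
\caption{\textsf{Skeleton Algorithm}}\label{alg:const}
\begin{algorithmic}[1]
\STATE If $k<l/\delta^3$, evaluate all feasible families and return the best.
\FOR{each skeleton of size $C(\delta,l)$ with messages in $[l]$}
\STATE Apply Lemma~\ref{lem:greedy} to \textbf{P.1}, if it is feasible.
\STATE Draw $I_v$ from $x_{v,\cdot}$ independently for each $v$.
\STATE Put $S_j=\{v:j\in I_v\}$ for $j\in[l]$, and trim the sets larger than $k$.
\ENDFOR
\RETURN the best family found
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:const}
If $k\ge l/\delta^3$, some iteration of Algorithm~\ref{alg:const} produces a family with $\E V_h\ge(\alpha-\epsilon)OPT_g-O(\delta)$.
\end{lemma}
\emph{Proof:} Use the skeleton of Lemma~\ref{lem:reg} for $\tau=J$ and no pieces. Let $I_v^*=\{j:v\in S_j^*\}$. Setting $x_{v,I_v^*}=1$ and $\nu_i(u,I_v^*)=\nu_i^*(u)$ gives a point of \textbf{P.1}. At this point, $w^\sigma_u\ge\mu_\sigma(u)$ whenever $v\in S^*_{\tau^\sigma}$. So Lemma~\ref{lem:greedy} applies with $T'_\sigma$ distributed as $T^*\setminus B_\sigma$ given $\sigma$. By (ii) and (iv), $\sum_\sigma\pi_\sigma\E g(T'_\sigma)\ge OPT_g-O(\delta)$.

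Now take the computed point. By Chebyshev's inequality, all $|S_j|$ are at most $(1+\delta)k$, except with probability $l/(\delta^2k)\le\delta$. Thus trimming costs $O(\delta)$. Before trimming, $\max_jh(R(S_j))$ is a $[0,1]$-valued function of the independent extended states $(R_v,I_v)$. By Lemma~\ref{lem:synth}(a), we may generate these synthetically at a cost of $O(\delta)$. In scenario $\sigma$, flag the draws $(u,I)$ with $\tau^\sigma\in I$. Candidate $\tau^\sigma$ then has value at least $h(\tilde T)$, and $u$ has expected multiplicity at least $w_u^\sigma$ in $T$. Lemmas~\ref{lem:synth}(b) and~\ref{lem:greedy} complete the proof. $\Box$

\medskip
Combining this with Lemma~\ref{lem:norm} and rescaling $\epsilon$ gives our first theorem.

\begin{theorem}\label{thm:const}
For every fixed $l$ and $\epsilon>0$, a polynomial-time algorithm finds, with high probability, a $(1-1/e-\epsilon)$-approximate solution of \textbf{P.0}. For additive $f$, the ratio is $1-\epsilon$.
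\end{theorem}

\section{Algorithm Design for Large $l$}\label{sec:large}
When $l$ is large, $J$ has too many values to serve as the message. We use a message that records only how the user spends her $L=\ln l$ units of information. Throughout this section, $l$ exceeds a sufficiently large constant depending on $\epsilon$. Smaller $l$ are covered by Theorem~\ref{thm:const}. The notation $O(1)$ hides constants depending on $\epsilon$.

For an event $E$, put
\[
x_v^E=\Pr[v\in S_J^*\mid E],\qquad p_u^E=\Pr[u\in R\mid E],\qquad z_u^E=\Pr[u\in T^*\mid E].
\]
Let $r_u^E=z_u^E/p_u^E$ and $\iota_u^E=p_u^E\,\kl(r_u^E\|x_v^E)$, where $\kl$ is binary relative entropy. Both are zero if $p_u^E=0$. We omit $E$ when it is the sure event. The \emph{cost} of state $u$ is
\[
c_u=\max\Big\{0,\ \ln\frac{z_u}{x_vp_u}\Big\},
\]
with $c_u=0$ if $z_u=0$. Thus $(e^{c_u}-1)x_vp_u\le z_u\le e^{c_u}x_vp_u$.

\begin{lemma}\label{lem:info}
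Let $\Pr[E]=\pi>0$, and let $p^E_v$ and $p_v$ be the laws of $R_v$ with and without conditioning on $E$. Then
\[
\sum_v\KL(p_v^E\|p_v)\le\ln\frac1\pi,\qquad
\sum_u\iota_u^E\le L+\ln\frac1\pi,\qquad
\iota_u^E\ge z_u^Ec_u-\frac{z_u}{\pi^2}.
\]
\end{lemma}
\emph{Proof:} The law of $R$ given $E$ is at most $\mathbf p/\pi$. Relative entropy with respect to a product law is superadditive over coordinates. This gives the first bound.

Given $E$, the sum $\sum_{u\in U_v}\iota_u^E$ is the mutual information between $R_v$ and $\mathbf 1[v\in S_J^*]$. It is therefore at most $\sum_j\Pr[J=j\mid E]\,\KL(p_v^{E,J=j}\|p_v)$. Sum over $v$ and apply the first bound to each event $\{E,J=j\}$. The result is at most $\ln(1/\pi)$ plus the entropy of $J$ given $E$, which proves the second bound.

For the third, use the variational inequality $\kl(r\|x)\ge rc-\ln(1+x(e^c-1))\ge rc-x(e^c-1)$, together with $x_v^Ep_u^E\le x_vp_u/\pi^2$. $\Box$

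\subsection{The Message}
We use constants $\delta=\gamma_0>\gamma_1>\cdots$, each sufficiently small in terms of its predecessor, as specified below. For an index $j\le\lceil2/\delta\rceil$, write $\gamma=\gamma_j$ and $\gamma'=\gamma_{j+1}$. Call $k$ \emph{small} if $k\le1/\gamma$ and \emph{large} if $k>1/\gamma'$. One of these holds for all indices except at most one, which we exclude. We classify the states as follows.
\begin{itemize}
\item If $k$ is large, $u$ is \emph{light} if $c_u\le\gamma'L$ and \emph{heavy} if $c_u>\gamma L$.
\item If $k$ is small, no state is light, and $u$ is heavy unless $c_u/L\in(\gamma',\gamma]$.
\item A heavy state is \emph{scarce} if $z_u/p_u>\gamma$ and \emph{abundant} if $z_u/p_u\le\gamma'$.
\item A state that is not light, scarce or abundant is \emph{lost}.
\end{itemize}
Each state is lost for at most two indices. By (\ref{eq:order}) and averaging, there is an index for which deleting the lost states lowers $\E g(T^*)$ by at most $\delta$. We fix this index.

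Lemma~\ref{lem:info} gives $\sum_{u\text{ heavy}}z_u(c_u-1)\le L$. Together with $z(U)\le k$ when $k$ is small, this implies
\begin{equation}\label{eq:heavy}
\sum_{u\text{ heavy}}z_u\le2/\gamma,\qquad\sum_{u\text{ heavy}}z_uc_u\le2L.
\end{equation}
In particular, the scarce states have mass at most $2/\gamma^2$. Color the items with $\lceil4/(\delta\gamma^4)\rceil$ colors so that, with probability at least $1-\delta$, the scarce states in $R$ have distinct colors. Such a coloring exists because a uniformly random one achieves this on average.

The \emph{price} of a state is its cost rounded up to a multiple of $\delta\gamma^2L/8$. Group the scarce states of cost at most $2L/\delta$ into pieces according to color and price.

Set $\tau=\bot$ if two scarce states of $R$ have the same color, if $T^*$ has more than $2/(\delta\gamma)$ heavy states, or if their total cost exceeds $2L/\delta$. By (\ref{eq:heavy}), $\Pr[\tau=\bot]\le3\delta$. Otherwise, $\tau$ lists the pieces that meet $T^*$ and the number of abundant states of each price in $T^*$.

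The number of messages, the number of pieces and the mass of the pieces are bounded in terms of $\delta$ and $\gamma$ alone. So Lemma~\ref{lem:reg} gives a skeleton whose size $C$ depends only on $\delta$ and $\gamma$. Put $d=C+\lceil2/(\delta\gamma)\rceil$. \emph{We choose $\gamma'$ sufficiently small in terms of $\delta$, $\gamma$ and $C$.} This defines the sequence $\gamma_j$ independently of the instance. The lower bound on $l$ is chosen last.

We next add prices to the skeleton. Let $\tau^\sigma\ne\bot$. Each listed piece contains exactly one state of $R$, so it contains the mark of exactly one slot of $\sigma$. Give that slot the price of the piece. For each abundant state counted by $\tau^\sigma$, create an \emph{extra slot} with that price. These slots are called \emph{priced}, and their prices are denoted by $\hat c_s$. All other slots have $\hat c_s=0$. Scenarios with message $\bot$ have no priced slots.

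Each scenario now has at most $d$ slots, of which at most $k$ are priced. When $\tau^\sigma\ne\bot$, the priced slots correspond to the scarce and abundant states of $T^*$. In all scenarios, therefore,
\begin{equation}\label{eq:prices}
\sum_s\hat c_s\le\sum_{u\text{ heavy}}z_u^\sigma c_u+\gamma L/4.
\end{equation}
There are constantly many ways to add such prices to a skeleton, so the algorithm can guess them.

\subsection{The Algorithm and Its Analysis}
Each draw of the synthetic user now carries a bit $b$, which says whether the item belongs to her candidate. In scenario $\sigma$, the base draws follow $\rho_0(u,b)$ and slot $s$ follows $\rho_s(u,b)$. We compare them with a reference law under which the bit is independent of the state:
\[
q(u,1)=p_ua_v,\qquad q(u,0)=p_u(1-a_v).
\]
The variables $\rho\ge0$ and $a\in[0,1]^\Omega$ depend on $\sigma$, which we suppress in the notation. The filling $\nu$ is common to all scenarios. Write $\rho_s(u)=\rho_s(u,0)+\rho_s(u,1)$ and $K=l^{2\gamma'}$. The information budget $\Lambda$ is either $\Lambda_+=(1+\gamma/2)L$ or $\Lambda_-=(1-\gamma/2)L$.

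\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{P.2}\quad $\nu$ is a filling, and in every scenario:

\smallskip
(C1) $\rho_0(u)=\beta_u$. A slot of mark $i$ has $\rho_s(u)=\nu_i(u)$. An extra slot has $\sum_u\rho_s(u)=1$ and $\rho_s(u)\le\sqrt{\gamma'}\,\beta_u$.

\smallskip
(C2) $\rho_0\le Kq$, and $\rho_s\le Ke^{\hat c_s}q$ for every slot $s$.

\smallskip
(C3) $\sum_{u,b}\rho_0(u,b)\ln\frac{\rho_0(u,b)}{q(u,b)}+\sum_s\hat c_s\le\Lambda$.

\smallskip
(C4) $\sum_u\rho_0(u,1)\le k$.

\smallskip
If $k$ is large, put $w_u^\sigma=\mathbf 1[v\notin H]\rho_0(u,1)+\sum_s\rho_s(u,1)$.\\
If $k$ is small, put $w_u^\sigma=\sum_{s\text{ priced}}\rho_s(u,1)$.
\end{minipage}}
\end{center}

Only (C3) is nonlinear. Its first sum is $\sum q\,\phi(\rho_0/q)$ with $\phi(t)=t\ln t$. Replace $\phi$ on $[0,K]$ by a convex piecewise linear upper bound with polynomially many pieces and error at most $1/n$. Since $\sum q=n$, this gives a polytope of polynomial size inside \textbf{P.2} that contains every point with slack one in (C3). The point constructed in Lemma~\ref{lem:feas} has slack tending to infinity in (C3) and in the ratios of (C2), so we may also round the coefficients to rationals.

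To \emph{process} a set $S$ means the following. If $k$ is large, discard $S$ when $|S|>(1+\delta)k$, and otherwise trim it if necessary. If $k$ is small, discard $S$ when $|S|>1/\gamma'$, and otherwise replace it by all its subsets of size at most $k$.

\begin{algorithm}[htb]
\caption{\textsf{Coding Algorithm} (with budget $\Lambda_+$ or $\Lambda_-$)}\label{alg:large}
\begin{algorithmic}[1]
\FOR{each index $j$ and each priced skeleton of the corresponding size}
\STATE Apply Lemma~\ref{lem:greedy} to \textbf{P.2}, if it is feasible.
\STATE Let $Q_\sigma$ include each item $v$ independently with the probability $a_v$ of scenario $\sigma$. Let $Q$ be the uniform mixture of the $Q_\sigma$.
\STATE Draw $\lceil e^{\Lambda+\gamma L/3}\rceil$ independent sets from $Q$ and process them.
\ENDFOR
\RETURN the best family found
\end{algorithmic}
\end{algorithm}

Each iteration produces at most $2^{1/\gamma'}\lceil e^{\Lambda+\gamma L/3}\rceil\le e^{\Lambda+\gamma L/2}$ candidates. This is at most $l^{1+\epsilon}$ for $\Lambda_+$ and at most $l$ for $\Lambda_-$. We analyze the iteration that uses the index and the priced skeleton constructed above. The next lemma shows that rounding loses almost nothing. The one after it shows that \textbf{P.2} has a good point.

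\begin{lemma}\label{lem:round}
Fix any point of \textbf{P.2}. Let $T_\sigma$ be the multiset of states drawn with bit one by the independent draws that are counted in $w^\sigma$. The sampled family satisfies
\[
\E V_h\ge\sum_\sigma\pi_\sigma\E h(T_\sigma)-O(\delta).
\]
\end{lemma}
\emph{Proof:} Generate the synthetic user with bits and extra slots. A slot overwrites both the state and the bit of its item. Let $R$ be the final states, let $S$ be the items whose final bit is one, and let $P=\sum_\sigma\pi_\sigma P_\sigma$ be the law of $(R,S)$. Define $\mathrm{val}(R,S)\in[0,1]$ as the expected $h$-value, for $R$, of the best candidate obtained by processing $S$.

\emph{Step 1: the $R$-marginal of $P$ is close to $\mathbf p$.} An extra slot hits a given item with probability at most $\sqrt{\gamma'}$. So collisions involving extra slots have probability at most $d^2\sqrt{\gamma'}\le\delta$.

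Apply one extra slot to the base states. With respect to the product of the base laws, the result has density $\sum_{u\in R}\rho_s(u)/\beta_u$. This density has mean one and variance at most $\sum_u\rho_s(u)^2/\beta_u\le\sqrt{\gamma'}$. So the slot changes the law by at most $(\gamma')^{1/4}$ in $\ell_1$. By the triangle inequality, all extra slots together change it by at most $d(\gamma')^{1/4}\le\delta$. Now apply the other slots and use Lemma~\ref{lem:synth}(a).

\emph{Step 2: $\E_P\,\mathrm{val}\ge\sum_\sigma\pi_\sigma\E h(T_\sigma)-O(\delta)$.} The extra slots raise the collision and hitting probabilities in the proof of Lemma~\ref{lem:synth}(b) by at most $\delta$. So that lemma still applies. The size of $S$ is at most $d$ plus a sum of independent bits, whose mean is at most $k$ by (C4). Hence $S$ is discarded with probability at most $\delta$. This follows from Chebyshev's inequality for large $k$ and from Markov's inequality for small $k$. For large $k$, trimming costs at most $\delta$. For small $k$, the at most $k$ items of $T_\sigma$ form one of the candidates.

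\emph{Step 3: every event $E$ has $P_\sigma(E)\le e^{\Lambda+\gamma L/4}(\mathbf p\times Q_\sigma)(E)+O(\delta)$.} View $(R,S)$ as a configuration $\omega$ containing one pair $(u,b)$ per item. Let $\bar\rho$ and $\bar q$ be the product laws given by $\rho_0$ and $q$. Then $\bar q=\mathbf p\times Q_\sigma$.

Under $\bar\rho$, the variable $X=\ln(\bar\rho/\bar q)$ is a sum of independent terms. By (C3), $\E X\le\Lambda-\sum_s\hat c_s\le2L$. For $0\le t\le K$,
\[
t\ln^2t\le(2+\ln K)(t\ln t-t+1),
\]
because the right side minus the left side vanishes at $t=1$ and has derivative $\ln t\,(\ln K-\ln t)$. With (C2), this gives $\mathrm{Var}\,X\le(2+\ln K)\E X\le2L(2+2\gamma'L)$. By Chebyshev's inequality, $X\le\E X+\gamma L/8$ except with probability $\delta$. So, after removing mass $\delta$, the base law is at most $\exp(\Lambda-\sum_s\hat c_s+\gamma L/8)\,\bar q$.

Put $Y_s(\omega)=\sum_{(u,b)\in\omega}\rho_s(u,b)/q(u,b)$, where $0/0=0$. Suppose the slots overwrite a sample from $\bar q$. Summing over the items they hit shows that $\omega$ results, without a collision, with probability at most $\bar q(\omega)\prod_sY_s(\omega)$.

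Under $P_\sigma$, the slots contribute at most $dKe^{\hat c_s}$ to $Y_s$, by (C2). The base draws contribute at most $\sum_{u,b}\rho_0\rho_s/q\le K$ in expectation. By Markov's inequality, $Y_s\le d(d+1)Ke^{\hat c_s}/\delta$ for all $s$, except with probability $\delta$. After removing this mass as well, $P_\sigma/\bar q$ is at most
\[
e^{\Lambda+\gamma L/8}\big(d(d+1)K/\delta\big)^d\le e^{\Lambda+\gamma L/4}.
\]

\emph{Step 4: rejection sampling.} Put $\Gamma=Ce^{\Lambda+\gamma L/4}$. By Steps 1 and 3, removing mass $O(\delta)$ from $P$ leaves a measure $P'\le\Gamma\,(\mathbf p\times Q)$ whose $R$-marginal is $\eta(R)\mathbf p(R)$, with $\eta(R)\le1$.

Let a real user $R$ examine the sampled sets in order and accept $S$ with probability $P'(R,S)/(\Gamma\mathbf p(R)Q(S))$. Each sample is accepted with probability $\eta(R)/\Gamma$, and the first accepted set has law $P'(\cdot\mid R)$. There are at least $\Gamma/\delta$ samples. So she accepts one with probability at least $1-e^{-\eta(R)/\delta}\ge(1-\delta)\eta(R)$. Therefore $\E V_h\ge(1-\delta)\sum_{R,S}P'(R,S)\,\mathrm{val}(R,S)$, and Step 2 finishes the proof. $\Box$

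\begin{lemma}\label{lem:feas}
For $\Lambda=\Lambda_+$, there are a point of \textbf{P.2} and random sets $T'_\sigma$ with
\[
w_u^\sigma\ge(1-4\delta)\Pr[u\in T'_\sigma],\qquad\sum_\sigma\pi_\sigma\E g(T'_\sigma)\ge OPT_g-O(\delta).
\]
For $\Lambda=\Lambda_-$, the same holds with $OPT_g-M^*$ in place of $OPT_g$, where $M^*=\E\max_{u\in T^*}g(u)$.
\end{lemma}
\emph{Proof:} Use the filling $\nu^*$. Then $\beta_u\le2p_u$ for all $u$, and $\beta_u\ge p_u$ for unmarked $u$. Fix $\sigma$. Let $\lambda_u=\min\{1,p_u^\sigma/\beta_u\}$ if $u$ is light and $\beta_u>0$, and let $\lambda_u=0$ otherwise. Define
\begin{align*}
a_v&=(1-2\delta)x_v^\sigma+\delta x_v,\\
r'_u&=(1-2\delta)\big(\lambda_ur_u^\sigma+(1-\lambda_u)x_v^\sigma\big)+\delta x_v,\qquad\rho_0(u,1)=\beta_ur'_u.
\end{align*}
The slots are defined as follows.
\begin{itemize}
\item A priced slot of mark $i$ has $\rho_s(u,1)=\nu_i^*(u)$.
\item An unpriced slot of mark $i$ has $\rho_s(u,1)=\min\{\nu_i^*(u),z_u^\sigma\}$ for light $u$, and $\rho_s(u,1)=0$ otherwise.
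\item An extra slot always has bit one. Its law is proportional to $z_u^\sigma$ on the unmarked abundant states of its price.
\end{itemize}
The remaining values $\rho(u,0)$ are determined by (C1).

\emph{Constraint (C1).} Suppose there are $t\ge1$ extra slots of some price. The abundant states of that price have $z^\sigma$-mass exactly $t$. They satisfy $z_u^\sigma\le Cz_u\le C\gamma'p_u$, so the marked ones account for at most $C^2\gamma'\le1/2$ of this mass. On the unmarked ones, it follows that
\begin{equation}\label{eq:extra}
z_u^\sigma/t\le\rho_s(u,1)\le2z_u^\sigma\le\sqrt{\gamma'}\,\beta_u.
\end{equation}

\emph{Constraint (C2).} A mark with a slot in $\sigma$ has $p(A_i)\ge\pi_\sigma\ge1/C$, so $\nu_i^*(u)\le Cp_u$. Since $1-a_v\ge\delta$, all ratios $\rho(u,0)/q(u,0)$ are $O(1)$. For bit one, $a_v\ge\delta x_v$ gives
\[
z_u^\sigma\le Cz_u\le(C/\delta)e^{c_u}q(u,1).
\]
This handles the extra slots. It also handles the unpriced slots, since light states have $e^{c_u}\le\sqrt K$. For the base draws, use in addition $\rho_0(u,1)\le\mathbf 1[u\text{ light}]z_u^\sigma+2q(u,1)$. Finally, a scarce state has $x_v\ge\gamma e^{-c_u}$. So a priced slot of mark $i$ has $\nu_i^*(u)\le Ce^{c_u}q(u,1)/(\delta\gamma)$.

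\emph{Constraint (C3).} The relative entropy of the base law of $v$ with respect to $p_v$ is zero for $v\in H$, and at most $y(U_v)$ otherwise. These terms sum to at most $D$. Joint convexity gives $\kl(r'_u\|a_v)\le(1-2\delta)\lambda_u\kl(r_u^\sigma\|x_v^\sigma)$, and we have $\beta_u\lambda_u\le p_u^\sigma$. By the chain rule, the first sum in (C3) is at most
\begin{equation}\label{eq:base}
D+(1-2\delta)\sum_{u\text{ light}}\iota_u^\sigma.
\end{equation}
Lemma~\ref{lem:info} and (\ref{eq:heavy}) give
\[
\sum_{u\text{ light}}\iota_u^\sigma\le L-\sum_{u\text{ heavy}}z_u^\sigma c_u+O(1).
\]
By (\ref{eq:prices}), the left side of (C3) is at most $(1+\gamma/4)L+O(1)$, which is less than $\Lambda_+$.

\emph{Constraint (C4).} For small $k$, we have $r'_u=a_v$ and $\sum_va_v\le k$. For large $k$,
\[
\sum_u\rho_0(u,1)\le(1-\delta)k+\sum_u\beta_u(1-\lambda_u)x_v^\sigma.
\]
A state that is not light has $x_vp_u\le l^{-\gamma'}z_u$. Such states contribute at most $2Ckl^{-\gamma'}$ to the last sum. The light states contribute at most
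\[
\sum_u(\beta_u-p_u^\sigma)_+\,x_v^\sigma\le D+\sum_vx_v^\sigma\,\|p_v-p_v^\sigma\|_{\rm TV}\le D+\sqrt{k\ln C},
\]
by the Cauchy--Schwarz and Pinsker inequalities and Lemma~\ref{lem:info}. Since $k>1/\gamma'$ and $l$ is large, the two contributions total at most $\delta k$.

\emph{The sets $T'_\sigma$.} If $\tau^\sigma=\bot$, let $T'_\sigma$ be empty. Otherwise draw $T^*$ given $\sigma$, and delete the lost states, the states of $B_\sigma$, and the marked abundant states. The lost states cost at most $\delta$ overall, and the other changes occur with probability $O(\delta)$. This gives the bound on the value.

Let $u$ be a state that can occur in $T'_\sigma$. Then $z_u^\sigma\le p_u^\sigma\le(1+2\delta)\mu_\sigma(u)$. We check that $w_u^\sigma\ge(1-4\delta)z_u^\sigma$ in each case.
\begin{itemize}
\item If $u$ is light and unmarked, then $v\notin H$ and $w_u^\sigma\ge(1-2\delta)\min\{p_u,p_u^\sigma\}r_u^\sigma$.
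\item If $u$ is light and marked, its mark meets no piece. The slots of that mark are unpriced, so $w_u^\sigma\ge\min\{\mu_\sigma(u),z_u^\sigma\}$.
\item If $u$ is scarce, it lies in a listed piece and is marked. The only slot of its mark is priced, so $w_u^\sigma\ge\mu_\sigma(u)$.
\item If $u$ is abundant, then $w_u^\sigma\ge z_u^\sigma$ by (\ref{eq:extra}).
\end{itemize}

\emph{The budget $\Lambda_-$.} Suppose $\sigma$ has a slot of price more than $\gamma L$. If it has a mark, reset its price to zero, always give it bit zero, and delete from $T^*$ the state in its piece. If it is one of $t$ extra slots of its price, remove it, and delete from $T^*$ a uniformly random abundant state of that price. The probabilities of those states shrink by the factor $(t-1)/t$, so (\ref{eq:extra}) still gives the bound on $w^\sigma$. In either case $T^*$ loses one state, which costs at most $M^*$ over all scenarios. The left side of (C3) falls to at most $(1-3\gamma/4)L+O(1)<\Lambda_-$. The modified prices are among the algorithm's guesses, and the proof of Lemma~\ref{lem:round} applies to them unchanged.

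Suppose $\sigma$ has no such slot. If $k$ is large, it has no priced slot at all, and (\ref{eq:base}) is at most $(1-2\delta)L+O(1)<\Lambda_-$. If $k$ is small, (\ref{eq:base}) equals $D$, and the prices total at most $k\gamma'L+\gamma L/4\le L/2$. So (C3) holds without any change. $\Box$

\medskip
Lemmas~\ref{lem:greedy}, \ref{lem:round} and~\ref{lem:feas} with budget $\Lambda_+$ give $\E V_h\ge(\alpha-\epsilon)OPT_g-O(\delta)$. We apply Lemma~\ref{lem:norm}, use Theorem~\ref{thm:const} for bounded $l$, and rescale $\epsilon$. This proves the main theorem.

\begin{theorem}\label{thm:large}
For every fixed $\epsilon>0$, there is a polynomial-time algorithm that, given any $k$ and $l$, returns at most $l^{1+\epsilon}$ sets of size at most $k$ whose value is at least $(1-1/e-\epsilon)OPT$ with high probability. For additive $f$, their value is at least $(1-\epsilon)OPT$.
\end{theorem}

The budget $\Lambda_-$ gives a guarantee without additional candidates.

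\begin{theorem}\label{thm:exact}
For every fixed $\epsilon>0$, there is a polynomial-time algorithm that, given any $k$ and $l$, returns a feasible solution of \textbf{P.0} whose value is at least $(\frac{\alpha}{1+\alpha}-\epsilon)OPT$ with high probability. If $f(u)\le\kappa\,OPT$ for every state $u$, the value is also at least $(\alpha(1-\kappa)-\epsilon)OPT$.
\end{theorem}
\emph{Proof:} The same three lemmas give at most $l$ candidates with
\[
\E V_h\ge(\alpha-\epsilon)(OPT_g-M^*)-O(\delta).
\]
For the second claim we may assume $\kappa<1$. Then Lemma~\ref{lem:norm} leaves the instance unchanged, and $M^*\le\kappa\,OPT$.

For the first claim, we use the following result \cite{CHLLLL,SS}. Given independent nonnegative variables with finite supports and an integer $t$, one can find in polynomial time $t$ of them whose expected maximum is at least $1-\epsilon$ times the best possible. Apply this to the variables $g(R_v)$ with $t=\min\{n,kl\}$, and split the chosen items into $l$ candidates. The sets $S_j^*$ contain at most $t$ items in total, so this family has $V_h\ge(1-\epsilon)M^*$. Return the better of the two families, and use $\max\{\alpha(OPT_g-M^*),M^*\}\ge\frac{\alpha}{1+\alpha}OPT_g$. $\Box$

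\paragraph{Discussion on the Remaining Cases}
The ratio $\alpha/(1+\alpha)$ equals $(e-1)/(2e-1)>0.387$ for submodular utilities and $1/2$ for additive ones. We do not know whether exactly $l$ candidates suffice for the ratio $\alpha-\epsilon$ when $l$ grows and single items can be valuable. Our analysis measures information only up to a small fraction of $\ln l$, whereas in that case a constant number of bits can decide whether a user obtains a valuable item. The optimal ratio under general matroid constraints also remains open, since our rounding relies on the concentration of the size of a sampled set.

\end{document}
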